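# Gradient Descent for Nonlinear Tomography with Overlapping Rays: Global Convergence and Compressive Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An X-ray detector adds transmitted intensities. When several rays reach one detector element, its reading is a sum of exponentials of line integrals, and taking a logarithm no longer gives a linear equation. We prove global geometric convergence of gradient methods in this model, for one material and a known spectrum, with true line integrals in place of Gaussian measurement vectors. Our main result concerns a scanner in two or three dimensions with random parallel-beam views, random binary masks, and a detector of $L\le n$ pixels. Suppose that an image has $s$ nonzero coefficients among $n$ wavelets and that its projections vary by a bounded amount across each pixel. Then, with high probability, gradient descent constrained to the $\ell_1$ ball of the correct radius recovers it exactly from $O(Ls\log^4 n)$ noiseless readings, whatever the total attenuation. For ellipsoid phantoms, a number of pixels polynomial in the density meets the variation condition. We also treat arbitrary ray geometries and convex regularizers under full multiplexing and restricted injectivity, where a factor exponential in the contrast is unavoidable for the constrained program. For planar scanners with sufficiently narrow beams, $O(n)$ readings suffice at every density.

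## I. Introduction

Computed tomography (CT) infers the attenuation $x$ inside an object from the X-rays that cross it. For one infinitely thin monochromatic ray, the Beer–Lambert law gives the transmitted fraction

$$y_i=\exp(-a_i^\top x), \tag{1}$$

where $a_i^\top x$ is a line integral. Fridovich-Keil, Valdivia, Wetzstein, Recht and Soltanolkotabi [1] studied the direct fitting of (1) by gradient descent. After replacing the rays by Gaussian vectors and inserting a ReLU, they obtained global convergence. For an $s$-sparse signal of dimension $n$, they need about $s\log(n/s)$ measurements, times a factor exponential in the signal norm. Later work improved that factor [2], [3], and treated physical rays under a restricted eigenvalue assumption [3].

Two gaps separate this theory from X-ray measurements. First, its compressive sample size is unattainable with single rays. A small feature that no ray touches is invisible, so a planar image needs order $\sqrt n$ rays even when $s=1$. Second, a detector element collects many rays, so its reading has the form

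$$y_i=\sum_j \pi_{ij}\exp(-a_j^\top x),\qquad \pi_{ij}\ge 0 . \tag{2}$$

In an ordinary scanner, the sum in (2) causes the nonlinear partial volume effect, a source of streaks near dense material [4], [5]. In multi-source CT and ghost tomography, rays are mixed on purpose [6]–[8].

Model (2) is harder than (1). Without noise, (1) becomes linear after a logarithm, whereas (2) does not. Moreover, for the least-squares loss $\mathcal L$ built from (1), every reading contributes a nonnegative term to the correlation $\nabla\mathcal L(z)^\top(z-x)$. Under (2), each term is a product of two differently weighted sums of line integrals of $z-x$, and it can be negative.

We show that (2) can nevertheless be solved globally, and that mixing rays closes the first gap as well. Our contributions are as follows. All assume one material and a known spectrum.

- We prove that projected gradient descent recovers a wavelet-sparse image from $O(s\log^4 n)$ randomly masked exposures at random views (Theorem 2). The detector may be coarse, provided that the projections vary by a bounded amount across each pixel. For ellipsoid phantoms, the number of readings is polynomial in the density (Corollary 1).
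- For any ray geometry and convex regularizer satisfying restricted injectivity, we prove recovery from fully multiplexed readings. Their number matches the linear Gaussian theory, up to an additive logarithm and a factor exponential in the contrast (Theorem 3). Such a factor is necessary for the constrained program (Proposition 1).
- For unmasked planar scanners whose beams are a constant factor narrower than the image resolution, we prove convergence from $O(n)$ readings. The rate is independent of the signal, however dense it is (Theorem 1).

## II. Problem formulation

**Rays and spectrum.** Let $d\in\{2,3\}$. An object $x$ is a bounded Borel function that vanishes outside the unit ball of $\mathbb R^d$. A view is a rotation $\theta\in SO(d)$, with projection

$$R_\theta x(p)=\int_{\mathbb R}x(\theta(p,t))\,dt,\qquad p\in[-1,1]^{d-1}.$$

We normalize the measure $dp$ on the detector $[-1,1]^{d-1}$ to have mass one. Random views are uniform on $SO(d)$. Unmarked norms are Euclidean or $L^2$ norms. A ray with line integral $v$ transmits the fraction

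$$F(v)=\int e^{-av}\,d\nu(a),$$

where $\nu$ is a known probability measure on $[1,\kappa]$. The case $\kappa=1$ is (1), and $\kappa>1$ allows beam hardening.

**Images.** Fix an orthonormal basis of compactly supported $C^3$ Daubechies wavelets and a dyadic resolution $N$. Keep the scaling functions of a fixed level $j_0$ and the wavelets of levels $j_0\le j<\log_2N$ whose supports meet the ball of radius $1/2$. We choose $j_0$ so that these supports lie in the open unit ball. Multiply each function of level $j$ by $2^{j/2}$, which compensates for the smoothing by $R_\theta$ [9]. Call the resulting functions $\psi_1,\dots,\psi_n$, so that $n\asymp N^d$, and put

$$\Psi z=\sum_{j}z_j\psi_j,\qquad A_\theta=R_\theta\Psi .$$

**The coded scanner.** Divide the detector into $L$ congruent cubes $P_1,\dots,P_L$, called *pixels*. Subdivide these into a total of $M$ congruent cubes, called *cells*. Draw $k$ independent views $\theta_i$. Independently, draw functions $w_i$ that take independent uniform signs on the cells. Mask $i$ is open where $w_i=1$.

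Each view is exposed once without and once with its mask. With $v_i=R_{\theta_i}x$, the $2Lk$ readings are

$$o_{il}=L\int_{P_l}F(v_i)\,dp,\qquad y_{il}=L\int_{P_l}\frac{1+w_i}{2}\,F(v_i)\,dp . \tag{3}$$

We observe possibly noisy versions $\tilde o_{il}$ and $\tilde y_{il}$. We assume that $\tilde o_{il}$ is within a factor $2$ of $o_{il}$, and that the masks are independent of the collection of all views and open readings. Errors in $\tilde y_{il}$ are arbitrary.

**Definition 1 (Local contrast).** The object has local contrast at most $\beta$ if $|R_\theta x(p)-R_\theta x(p')|\le\beta$ for every view $\theta$ and all $p,p'$ in a common pixel.

**The loss.** Given such a bound $\beta$, put $b=\beta+1$ and $c_{il}=F^{-1}(\tilde o_{il})$. The slope of $\log F$ lies in $[-\kappa,-1]$, so $|v_i-c_{il}|\le\beta+\log2\le b$ on $P_l$. Define

$$f_{il}(t)=-F(t)/F(c_{il})\qquad\text{for }|t-c_{il}|\le b,$$

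and continue $f_{il}$ along its tangent lines outside this interval. The continuation does not change the model at the true object.

For a function $g$ on the detector, let $f_i(g)$ equal $f_{il}(g)$ on $P_l$. Set

$$(W_ig)_l=\sqrt M\int_{P_l}w_i\,g\,dp,\qquad Y_{il}=\frac{\sqrt M}{L}\Big(1-\frac{2\tilde y_{il}}{\tilde o_{il}}\Big).$$

Without noise, (3) says that $Y_i=W_if_i(v_i)$. Writing $A_i=A_{\theta_i}$, we minimize

$$\mathcal L(z)=\frac1{2k}\sum_{i=1}^k\|\operatorname{res}_i(z)\|^2,\qquad \operatorname{res}_i(z)=W_if_i(A_iz)-Y_i . \tag{4}$$

This loss is in general nonconvex.

*Connecting theory to practice.* The only randomness in (3) is in the views and the masks, both of which the operator controls. The readings include the nonlinear averaging inside each cell. They can also be collected by a single-pixel detector, by uncovering the $L$ regions in turn.

Some mixing of rays is necessary for a sample size near $s$. One ray meets only $O(N)$ of the roughly $N^d$ finest wavelets. By averaging, any nonadaptive random design with fewer than $cN^{d-1}$ single rays misses some fixed wavelet with probability at least $1/2$.

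## III. Global convergence in the unregularized setting

We begin with an ordinary planar scanner, which has no masks. Here $d=2$, and $\theta$ is an angle. Beam $i$ is a known probability measure $\pi_i$ on triples $(\theta,p,a)$ with $1\le a\le\kappa$. It can describe the detector aperture, the focal spot, rotation during the exposure, and the spectrum. For readings $y_1,\dots,y_m>0$, put

$$G_i(z)=-\log\int e^{-aA_\theta z(p)}\,d\pi_i,\qquad \mathcal L_0(z)=\frac1{2m}\sum_{i=1}^m\big(G_i(z)+\log y_i\big)^2 .$$

The logarithm makes the loss measure relative errors. The model $G_i$ remains nonlinear. The following theorem is proved in Appendix B.

**Theorem 1.** *Suppose that the set of rays $(\mathbb R/2\pi\mathbb Z)\times[-1,1]$ can be partitioned into $m$ tiles of equal area so that, for each $i$, tile $i$ and the rays of beam $i$ lie in a common square of side $\Delta\le c/(\kappa N)$. Run*

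$$z_{t+1}=z_t-\mu\nabla\mathcal L_0(z_t),\qquad z_0=0,\qquad \mu=c_1\kappa^{-4}.$$

*Then for every $z^\star\in\mathbb R^n$, with $\sigma^2=2\mathcal L_0(z^\star)$,*

$$\|z_t-z^\star\|^2\le(1-c_2\kappa^{-4})^t\|z^\star\|^2+C\kappa^2\sigma^2 .$$

*The positive constants $c,c_1,c_2,C$ depend only on the wavelet.*

A regular grid of $m=O(\kappa^2n)$ beams, each a bounded number of grid steps wide, satisfies the hypothesis. Noiseless readings of $\Psi z^\star$ give $\sigma=0$, and recovery is exact.

Neither $m$ nor the rate depends on the signal, even though the nonlinearity can be strong. For a very dense object, a reading is governed by the least attenuated ray in its beam. The proof uses only that the derivatives of $G_i$ are positive averages over the beam.

## IV. Global convergence in the regularized setting

We return to the coded scanner. Let $\mathcal K=\{z:\|z\|_1\le\tau\}$, and let $\mathcal P_{\mathcal K}$ be the Euclidean projection onto $\mathcal K$. We consider two search directions:

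$$\nabla\mathcal L(z)=\frac1k\sum_iA_i^*\big[f_i'(A_iz)\,W_i^*\operatorname{res}_i(z)\big],\qquad H(z)=\frac1k\sum_iA_i^*W_i^*\operatorname{res}_i(z).$$

The second omits the derivative of the nonlinearity, as in the GLM-tron [10]. Our main theorem is proved in Appendix C.

**Theorem 2.** *Fix an object $x$ of local contrast at most $\beta$. Fix an $s$-sparse $z^\star\in\mathbb R^n$, $1\le s\le n$, such that $\sup_{\theta,p}|R_\theta(x-\Psi z^\star)(p)|\le1$, and let $\tau\ge\|z^\star\|_1$. Put*

$$\sigma^2=2\mathcal L(z^\star),\qquad \zeta=(\tau-\|z^\star\|_1)/\sqrt s .$$

*Suppose that the cells have side at most $c/N$ and that*

$$k\ge C\,s\log^4M .$$

*Then, with probability at least $1-1/M$, the following hold for all $t$, starting from $z_0=0$.*

*(a) The iterates $z_{t+1}=\mathcal P_{\mathcal K}(z_t-\mu\nabla\mathcal L(z_t))$ with $\mu=c_1/(MN)$ obey*

$$\|z_t-z^\star\|^2\le\Big(1-\frac{c_2}{MN}\Big)^t\|z^\star\|^2+C(\sigma+\zeta)^2 .$$

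*(b) The iterates $z_{t+1}=\mathcal P_{\mathcal K}(z_t-c_1H(z_t))$ obey*

$$\|z_t-z^\star\|^2\le(1-c_2)^t\|z^\star\|^2+C(\sigma+\zeta)^2 .$$

*The positive constants depend only on $\beta$, $\kappa$, $d$ and the wavelet. The numbers $C,1/c,1/c_1,1/c_2$ are at most $e^{O(\kappa(\beta+1))}$.*

If $x=\Psi z^\star$, $\tau=\|z^\star\|_1$ and there is no noise, both iterations converge to $z^\star$. For $L\le n$ we can take $M=O(n)$. For fixed $\beta$ and $\kappa$, the number of scalar readings is then $O(Ls\log^4n)$. In part (b), the rate is independent of the resolution.

The exponential factor involves only the variation of a projection across one pixel. A finer detector reduces that variation, so dense objects with curved boundaries have a polynomial cost. The next statement, proved in Appendix E, includes Shepp–Logan phantoms with metal inserts.

**Corollary 1.** *Fix ellipses ($d=2$) or ellipsoids ($d=3$) $E_1,\dots,E_J$ in the ball of radius $1/2$. They may overlap. Let $x=\sum_j\rho_j\mathbf 1_{E_j}$ with $|\rho_j|\le\rho$ and $\rho\ge1$, and let $N\ge C\rho^2$. Let $\Psi z^\star$ be the orthogonal projection of $x$ onto the span of the dictionary, and set $\tau=\|z^\star\|_1$. There is a coded scanner with at most*

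$$C\rho^{2(d-1)}N^{d-1}\log^4N$$

*readings for which, without noise and with probability at least $0.99$,*

$$\|\Psi z_t-x\|_{L^2}\le C\rho N^{-1/2}.$$

*This holds for $t\ge Cn\log N$ in iteration (a) and for $t\ge C\log N$ in iteration (b). Here $C$ depends only on the sets $E_j$, on $\kappa$, and on the wavelet.*

This is the same error bound as for the projection $\Psi z^\star$ itself, which lives in a space of dimension $n\asymp N^d$.

## V. Arbitrary geometries and regularizers

If rays from all sources can be mixed, no special geometry or basis is needed. Let $A\in\mathbb R^{M\times n}$, $M\ge2$, be any matrix of ray weights, such as a discretized cone-beam projector. Let $x\in\mathbb R^n$. We record the total transmission once with all rays open, and $k$ times with each ray open independently with probability $1/2$.

Identify $\mathbb R^M$ with the functions on $M$ cells, so that $\|u\|^2=M^{-1}\sum_ju_j^2$. This is the model (3)–(4) with $L=1$, $A_i=A$ and $v_i=Ax$.

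For a convex regularizer $\mathcal R:\mathbb R^n\to\mathbb R$, let $\mathcal K=\{z:\mathcal R(z)\le\mathcal R(x)\}$, and let $\mathcal C$ be the closed cone generated by $\mathcal K-x$. Let $m_0$ be the squared Gaussian width of the intersection of $A\mathcal C$ with the standard Euclidean unit ball. This is the usual threshold for recovering $Ax$ from *linear* Gaussian measurements under the same constraint [11], [12]. The next two results are proved in Appendix D.

**Theorem 3.** *Suppose that the entries of $Ax$ lie in an interval of length $\beta$, and that $\|Ah\|\ge\alpha_0\|h\|$ for all $h\in\mathcal C$, where $\alpha_0>0$. Run projected gradient descent on (4) from $z_0=\mathcal P_{\mathcal K}(0)$, with $\mu=c_1/(M\|A\|^2)$. If*

$$k\ge C(m_0+\log M),$$

*then, with probability at least $1-1/M$, for all $t$,*

$$\|z_t-x\|^2\le(1-c_2\mu\alpha_0^2)^t\|x\|^2+C\sigma^2/\alpha_0^2,\qquad\sigma^2=2\mathcal L(x).$$

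*The numbers $C,1/c_1,1/c_2$ depend only on $\beta$ and $\kappa$, and are at most $e^{O(\kappa(\beta+1))}$.*

The exponential sample size in [1] turned out to be avoidable [2], [3]. For mixed rays, it is a property of the constrained program itself. A thin slab viewed face on already shows this.

**Proposition 1.** *Let $A=I$, $\kappa=1$, $\mathcal R=\|\cdot\|_1$ and $x=\beta e_1$, so that $m_0=O(\log M)$ by [11]. There is an absolute constant $c>0$ such that, if $k+1\le c\min\{e^{2\beta},M\}$, then with probability at least $1-2e^{-k}$ some $z$ with $\|z\|_1<\|x\|_1$ has exactly the same readings as $x$.*

This explains the role of the $L$ pixels in Theorem 2: they keep bright and dark rays in separate readings.

## VI. Noise and model error

In all three theorems, noise enters only through the residual $\sigma$. In Theorem 1, relative errors of at most $\eta\le1/2$ in the readings of $\Psi z^\star$ give $\sigma\le2\eta$.

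For the coded scanner, suppose that both readings of each pixel have error at most $\eta\,o_{il}$, with $\eta\le1/2$. Each entry of $Y_i-W_if_i(v_i)$ is then at most $6\eta\sqrt M/L$ in absolute value. Hence

$$\sigma\le6\eta\sqrt{M/L}+\sigma_{\rm mod},\qquad \sigma_{\rm mod}^2=\frac1k\sum_i\big\|W_i[f_i(A_iz^\star)-f_i(v_i)]\big\|^2 .$$

Averaging over a mask gives $\mathbb E\|W_ig\|^2\le\|g\|^2$ for fixed $g$. Since $f_i$ is Lipschitz, equation (6) below yields

$$\mathbb E\,\sigma_{\rm mod}^2\le C\|x-\Psi z^\star\|_{H^{-1/2}}^2, \tag{5}$$

where $C$ has the same dependence as in Theorem 2.

## VII. Related work

*Tomographic reconstruction.* The convergence results [1]–[3] and the study of injectivity and complexity in [13] assign one ray to each reading. Klodt and Hauser [6] formulate sparse reconstruction from overlapping rays and give algorithms for it. Random masks with a single-pixel detector are used in ghost tomography [7], and Besson [8] studies the statistical limits of unmixing small bundles of rays. The single pixel X-ray transform [14], [15] is another instance of (2). We know of no earlier global convergence guarantee for (2) with physical rays and a number of readings nearly linear in the sparsity.

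The closest linear result is due to Alberti, Felisi, Santacesaria and Trapasso [16]. They recover wavelet-sparse images from $s\operatorname{polylog}(n)$ complete projections, and they raise nonlinear problems and sampling of the detector variable as open directions. Theorem 2 uses the same order of views, up to logarithms, but keeps only $2L$ nonlinear readings from each. Our wavelet weighting and coherence estimate follow [9], [16].

*Signal reconstruction from nonlinear measurements.* The oscillation estimate behind Theorem 1 comes from the theory of irregular sampling and local averages [17]. Sampling after a nonlinear distortion is studied in [18], [19]. Blumensath [20] treats compressed sensing with controlled linearization error. Random sketches of a nonlinear map also arise with generative priors [21], where global guarantees are known for random network weights [22]. In our setting the inner map is dictated by the physics.

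Our proofs follow the correlation-and-smoothness scheme of [1]. The concentration arguments adapt Rudelson and Vershynin [23] and use the chaos inequality of Krahmer, Mendelson and Rauhut [24]. That inequality was applied to linear block-diagonal measurements in [25].

## VIII. Discussion

The compressive guarantee that [1] obtained for Gaussian vectors has a counterpart for physical rays, provided that the rays are mixed. The randomness then acts after the exponential, so the nonlinear model has to be fitted directly. Under bounded local contrast, gradient descent does this from a zero initialization.

The results have several limits. They count readings, and they do not claim a reduction in photon dose. The probabilistic statements concern one fixed object, and exact compressive recovery uses the correct constraint radius, as in [1]. Corollary 1 relies on curved boundaries. A flat metal face makes some projections discontinuous, and we do not obtain polynomial dependence on its density. Scatter and multiple materials are outside the model.

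## Appendix A. Properties of the dictionary

In Appendices A–D, $C$ and $c$ denote constants that depend at most on $d$ and the wavelet.

**Lemma 1.** *There are $c_0,C_0>0$ such that, for all $z\in\mathbb R^n$:*

1. *$c_0\|z\|^2\le\mathbb E_\theta\|A_\theta z\|^2\le C_0\|z\|^2$.*
2. *For every $\theta$, $\|A_\theta z\|\le C_0\min\{\|z\|_1,\sqrt N\|z\|\}$ and $\sup_p|A_\theta z(p)|\le C_0N^{(d-1)/2}\|z\|_1$.*
3. *$\mathbb E_\theta\|\partial A_\theta z\|^2\le C_0N^{2\ell}\|z\|^2$ for each partial derivative $\partial$ of order $\ell\in\{1,2\}$ in $p$, or in $(\theta,p)$ when $d=2$.*

*Proof.* Let $g\in L^2$ be supported in the unit ball. By the Fourier slice theorem, $\mathbb E_\theta\|R_\theta g\|^2$ is a constant times $\int|\hat g(\xi)|^2|\xi|^{-1}d\xi$. Pairing $g$ with a smoothly cut-off plane wave shows that $|\hat g(\xi)|\le C\|g\|_{H^{-1/2}}$ for $|\xi|\le1$. This gives the standard equivalence [26]

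$$\mathbb E_\theta\|R_\theta g\|^2\asymp\|g\|_{H^{-1/2}}^2 . \tag{6}$$

For $|t|<3$, the squared $H^t$ norm is equivalent to the sum of the squared orthonormal wavelet coefficients, with weight $4^{jt}$ at level $j$ [27]. Therefore $\|\Psi z\|_{H^{-1/2}}\asymp\|z\|$, which proves item 1. It also gives $\|\Psi z\|_{H^{\ell-1/2}}\le CN^\ell\|z\|$.

A $p$-derivative of $R_\theta g$ is a bounded linear combination of projections of partial derivatives of $g$. When $d=2$, its $\theta$-derivative is the projection of the angular derivative of $g$. Applying (6) to these derivatives proves item 3.

Cauchy–Schwarz along rays gives $\|R_\theta g\|^2\le C\operatorname{diam}(\operatorname{supp}g)\|g\|^2$. A dictionary element of level $j$ has squared norm $2^j$, support diameter $O(2^{-j})$, and supremum $O(2^{j(d+1)/2})$. Also $\|\Psi z\|\le\sqrt N\|z\|$. Item 2 follows by the triangle inequality. ∎

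## Appendix B. Proof of Theorem 1

**Step I: Oscillation within beams.** Fix $h\in\mathbb R^n$ and put $u(\theta,p)=A_\theta h(p)$, which vanishes for $|p|\ge1$. Let $Q_i$ be the square containing tile $i$ and beam $i$. Let $\bar u_i$ be the mean of $u$ over the tile, and let $\epsilon_i$ be its oscillation over $Q_i$. The Sobolev and Poincaré inequalities on a square give

$$\epsilon_i^2\le C\int_{Q_i}\big(|\nabla u|^2+\Delta^2|\nabla^2u|^2\big).$$

A point belongs to at most $C\Delta^2m$ of the squares, because the corresponding tiles are disjoint and lie within distance $2\Delta$ of it. By Lemma 1 and $\Delta N\le1$,

$$\frac1m\sum_i\epsilon_i^2\le C\Delta^2N^2\|h\|^2,\qquad (c_0-C\Delta^2N^2)\|h\|^2\le\frac1m\sum_i\bar u_i^2\le C_0\|h\|^2 . \tag{7}$$

**Step II: Pseudoconvexity.** At every $z$, the number $\nabla G_i(z)^\top h$ is the mean of $au$ under a probability measure on beam $i$. It therefore equals $a_iu_i$ for some $a_i\in[1,\kappa]$ and some $u_i$ with $|u_i-\bar u_i|\le\epsilon_i$.

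Take $h=z-z^\star$ and integrate along the segment from $z^\star$ to $z$. This gives $G_i(z)-G_i(z^\star)=a_i'u_i'$, with the same bounds on $a_i'$ and $u_i'$. Now

$$u_iu_i'\ge\bar u_i^2-2|\bar u_i|\epsilon_i-\epsilon_i^2\ge\tfrac12\bar u_i^2-3\epsilon_i^2 .$$

If $\kappa\Delta N$ is small enough, (7) implies

$$\frac1m\sum_i\big(G_i(z)-G_i(z^\star)\big)\nabla G_i(z)^\top h\ge\frac1m\sum_i\big(\tfrac12\bar u_i^2-3\kappa^2\epsilon_i^2\big)\ge\frac{c_0}4\|h\|^2 .$$

**Step III: Smoothness.** The same representation gives $m^{-1}\sum_i(\nabla G_i(z)^\top q)^2\le C\kappa^2\|q\|^2$ for all $z$ and $q$. The residual at $z^\star$ has root mean square $\sigma$. Hence

$$\|\nabla\mathcal L_0(z)\|\le C\kappa(\kappa\|h\|+\sigma),$$

$$\nabla\mathcal L_0(z)^\top h\ge\frac{c_0}4\|h\|^2-C\kappa\sigma\|h\|\ge\frac{c_0}8\|h\|^2-C\kappa^2\sigma^2 .$$

**Step IV: Contraction.** For $\mu=c_1\kappa^{-4}$ with $c_1$ small, expanding the square gives

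$$\|h-\mu\nabla\mathcal L_0(z)\|^2\le(1-\mu c_0/8)\|h\|^2+C\mu\kappa^2\sigma^2 .$$

Iterating and summing the geometric series proves the theorem. ∎

## Appendix C. Proof of Theorem 2

### A. Proof outline and notation

Step I shows that the sampled views preserve the norms of approximately sparse errors. Step II shows that the masks preserve inner products between nonlinear functions of the projected errors, at every error size. Step III deduces pseudoconvexity on the whole constraint set. Step IV derives the two rates.

For $k$-tuples $g=(g_i)$ of functions or vectors, write

$$\langle g,g'\rangle=\frac1k\sum_i\langle g_i,g_i'\rangle,\qquad\|g\|^2=\langle g,g\rangle,\qquad\|g\|_{\max}=\max_i\|g_i\| .$$

Put $Ah=(A_ih)$ and $Wg=(W_ig_i)$. Let $\Pi$ replace a function by its average on each cell. Cauchy–Schwarz gives $\|Wg\|\le\sqrt M\|g\|$.

Set $\lambda=\kappa^2e^{\kappa b}$. Each $f=f_{il}$ satisfies $\lambda^{-1}\le f'\le\lambda$. Its derivative is $\lambda$-Lipschitz and is constant on each side of $[c_{il}-b,c_{il}+b]$. At each view and detector position, put $\omega=A_iz^\star(p)$ and define

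$$\varphi(u)=f(\omega+u)-f(\omega),\qquad\chi(u)=f'(\omega+u)\,u .$$

We apply these maps pointwise to tuples. Both have the form

$$u\mapsto\vartheta u,\qquad\lambda^{-1}\le\vartheta\le\lambda, \tag{8}$$

where $\vartheta$ depends on $u$ and on the position.

By hypothesis $|\omega-c_{il}|\le b+1$. Thus $f''(\omega+u)=0$ for $|u|>2b+1$, and $2b+1\le3\lambda$. It follows that $\varphi$ and $\chi$ are $4\lambda^2$-Lipschitz on all of $\mathbb R$. Moreover, for $g\in\{\varphi,\chi\}$,

$$|g(u)-f'(\omega)u|\le\lambda u^2,\qquad|g(u)-f_\infty(u)|\le3\lambda^2 . \tag{9}$$

Here $f_\infty(u)$ equals $f'(c_{il}+b)u$ for $u\ge0$ and $f'(c_{il}-b)u$ for $u<0$.

We use three standard facts about Talagrand's functional $\gamma_2$ [28]. It is at most a constant times Dudley's entropy integral. A $\Lambda$-Lipschitz map increases it by a factor at most $C\Lambda$. For subsets of Euclidean space, it is comparable to the Gaussian width.

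### B. Step I: Sampling the views

Let $\mathcal S=\{h:\|h\|\le1,\ \|h\|_1\le3\sqrt s\}$.

**Lemma 2.** *For all choices of views, the entropy integral of $\mathcal S$ in the seminorm $\|Ah\|_{\max}$ is at most*

$$\gamma=C\sqrt{s\log(2k)\log^3M}.$$

*Let $0<\delta<1$. Suppose that $k\ge C\delta^{-2}\gamma^2$ and that the cells have side at most $c\sqrt\delta/N$. Then, with probability at least $1-1/(2M)$, every $h\in\mathcal S$ satisfies*

$$c_0\|h\|^2-\delta\le\|Ah\|^2\le C_0\|h\|^2+\delta,\qquad\|Ah-\Pi Ah\|^2\le\delta . \tag{10}$$

*Proof.* We use Maurey's empirical method. Each $h\in\mathcal S$ is the mean of a random vector $X$ with values in $\{0,\pm3\sqrt s\,e_j\}$. Take $J$ independent copies $X_t$ and independent signs $\varepsilon_t$.

By Lemma 1, $\|A_iX_t\|\le C\sqrt s$. Conditionally on the $X_t$, the variable $\|\sum_t\varepsilon_tA_iX_t\|$ has mean at most $C\sqrt{sJ}$. By bounded differences, it has sub-Gaussian fluctuations of the same order. Symmetrization and a maximum over $i$ give

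$$\mathbb E\Big\|A\Big(\frac1J\sum_tX_t-h\Big)\Big\|_{\max}\le C\sqrt{\frac{s\log(2k)}J}.$$

There are at most $(2n+1)^J$ possible averages. The diameter of $\mathcal S$ is at most $C\sqrt s$. Below that scale, its covering numbers satisfy

$$\log\mathcal N(\epsilon)\le\min\Big\{\frac{Cs\log(2k)\log(2n)}{\epsilon^2},\ n\log\Big(1+\frac{C\sqrt s}{\epsilon}\Big)\Big\}.$$

The second bound is the volume bound for an $\ell_1$ ball. Use it below $\epsilon=\sqrt{s/n}$, and use the first bound above that value. Since $\log(2n)\le C\log M$, integrating $\sqrt{\log\mathcal N}$ proves the first claim.

Now let $B_\theta$ be either $A_\theta$ or $(I-\Pi)A_\theta$, and put

$$Z=\sup_{h\in\mathcal S}\big|\,\|Bh\|^2-\mathbb E_\theta\|B_\theta h\|^2\big| .$$

For $h,h'\in\mathcal S$,

$$\sum_i\big(\|B_ih\|^2-\|B_ih'\|^2\big)^2\le4k(Z+C_0)\,\|A(h-h')\|_{\max}^2 .$$

Symmetrization and Dudley's inequality give $\mathbb EZ\le C\gamma k^{-1/2}(\mathbb EZ+C_0)^{1/2}$. Hence $\mathbb EZ\le\delta/8$.

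Talagrand's inequality, in the form of [29], applies to such a supremum with summands bounded by $U$ and of variance at most $V$. It gives

$$Z\le2\mathbb EZ+C\big(\sqrt{Vt/k}+Ut/k\big)$$

with probability at least $1-e^{-t}$. Our summands lie in $[0,Cs]$ and have mean at most $C_0$, so $U,V\le Cs$. Taking $t=\log(4M)$ gives $Z\le\delta/2$ for both choices of $B$, with the stated probability.

Finally, the Poincaré inequality on cells and item 3 of Lemma 1 give $\mathbb E_\theta\|(I-\Pi)A_\theta h\|^2\le\delta/2$. Together with item 1, this proves (10). ∎

### C. Step II: Sampling the masks

Condition on the views and the open readings. The maps $\varphi$ and $\chi$ are then fixed, and the mask entries remain independent signs.

We use [24, Theorem 3.1] in the following form. Let $\mathcal V$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d_O$. Let $\Gamma=\gamma_2(\mathcal V,\|\cdot\|_{\rm op})$. For a vector $w$ of independent uniform signs,

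$$\sup_{V\in\mathcal V}\big|\,\|Vw\|^2-\|V\|_F^2\big|\le C(\Gamma^2+\Gamma d_F+d_Fd_O)+t, \tag{11}$$

except with probability at most

$$2\exp\Big(-c\min\Big\{\frac{t^2}{d_O^2(\Gamma+d_F)^2},\frac t{d_O^2}\Big\}\Big).$$

**Lemma 3.** *Let $\mathcal U\ni0$ be a set of tuples satisfying $\|u\|\le B$, $\|u\|_{\max}\le D$ and $\sup_{i,p}|u_i(p)|\le M^2$, where $B\ge1$. Let $0<\delta<1$. There is a number $K$, polynomial in $\lambda B/\delta$, with the following property. If*

$$k\ge K\big(\gamma_2(\mathcal U,\|\cdot\|_{\max})^2+D^2\log M\big),$$

*then, with probability at least $1-1/(2M)$,*

$$|\langle Wg,Wg'\rangle-\langle\Pi g,\Pi g'\rangle|\le\delta r^2 \tag{12}$$

*for all $r\in2^{\mathbb Z}$, all $u\in r\,\mathcal U$, and all $g,g'\in\{\varphi(u),\chi(u),u\}$.*

*Proof.* For a tuple $g$, define a matrix $V_g$ with rows $(i,l)$ and one column for each mask sign. For each cell in $P_l$, the entry of row $(i,l)$ in the column of that cell in mask $i$ is the cell average of $g_i$, divided by $\sqrt{kM}$. All other entries are zero. The rows have disjoint supports, so

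$$\|V_gw\|=\|Wg\|,\qquad\|V_g\|_F=\|\Pi g\|,\qquad\|V_g\|_{\rm op}\le\|g\|_{\max}/\sqrt k .$$

Fix $r$, and let $\xi$ be a sum or difference of two of the maps $\varphi,\chi,\mathrm{id}$. The map $u\mapsto\xi(ru)/r$ vanishes at zero and is pointwise $8\lambda^2$-Lipschitz. For $\mathcal V=\{V_{\xi(ru)/r}:u\in\mathcal U\}$ we therefore have

$$\Gamma\le\frac{C\lambda^2\gamma_2(\mathcal U,\|\cdot\|_{\max})}{\sqrt k},\qquad d_F\le8\lambda^2B,\qquad d_O\le\frac{8\lambda^2D}{\sqrt k}.$$

By (11) and polarization, (12) holds at this scale with $\delta/2$ in place of $\delta$. The failure probability is at most $C\exp(-c\delta^2k/(\lambda^8B^2D^2))$.

It remains to cover infinitely many scales. The bilinear form $Q(g,g')=\langle Wg,Wg'\rangle-\langle\Pi g,\Pi g'\rangle$ has norm at most $M$. For $u\in\mathcal U$, the normalized tuples $\varphi(ru)/r$, $\chi(ru)/r$ and $u$ have norm at most $\lambda B$.

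By (9), these tuples vary pointwise by at most $2\lambda r_0M^4$ over $0<r\le r_0$. Because $f_\infty$ is positively homogeneous, they vary by at most $6\lambda^2/r_1$ over $r\ge r_1$. Choose powers of two with

$$r_0\asymp\frac{\delta}{\lambda^2BM^5},\qquad r_1\asymp\frac{\lambda^3BM}{\delta},$$

so that $Q$, evaluated on the normalized tuples, varies by at most $\delta/2$ over each of these ranges. A union bound over the $O(\log(\lambda BM/\delta))$ dyadic scales from $r_0$ to $r_1$ finishes the proof. ∎

Take $\delta=c\lambda^{-8}$, with $c$ small. On the event (10), apply Lemma 3 to $\mathcal U=A\mathcal S$. By Lemmas 1 and 2, we can take $B=C$ and $D=C\sqrt s$. The pointwise bound holds because $CN^{(d-1)/2}\sqrt s\le M^2$ when the cells are small enough.

The sample size conditions of both lemmas have the form

$$k/\log(2k)\ge\operatorname{poly}(\lambda)\,s\log^3M .$$

The left side is increasing for $k\ge2$, and $\log s\le C\log M$. The conditions therefore follow from $k\ge\operatorname{poly}(\lambda)\,s\log^4M$. From now on we assume (10) and (12), which hold together with probability at least $1-1/M$.

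### D. Step III: Global pseudoconvexity

Fix $z\in\mathcal K$, and put $h=z-z^\star$, $u=Ah$ and $e=\sigma+\zeta$. Splitting $h$ over the support of $z^\star$ and its complement gives

$$\|h\|_1\le2\sqrt s\,\|h\|+\sqrt s\,\zeta . \tag{13}$$

If $h=0$, the bounds (14) and (15) below are immediate. Otherwise, let $r$ be the smallest power of two that is at least $\max\{\|h\|,\zeta\}$. Then $h\in r\mathcal S$ and $r\le2(\|h\|+\zeta)$.

We have $\operatorname{res}(z)=W\varphi(u)+\operatorname{res}(z^\star)$ and $\|\operatorname{res}(z^\star)\|=\sigma$. By (8), (10) and (12), each of $W\varphi(u)$, $W\chi(u)$ and $Wu$ has norm at most $C\lambda r$. In particular,

$$\|\operatorname{res}(z)\|\le C\lambda(\|h\|+e). \tag{14}$$

The two correlations are

$$\nabla\mathcal L(z)^\top h=\langle\operatorname{res}(z),W\chi(u)\rangle,\qquad H(z)^\top h=\langle\operatorname{res}(z),Wu\rangle .$$

Let $g$ be $\chi(u)$ or $u$. Write $\varphi(u)=\vartheta u$ and $g=\vartheta'u$ as in (8). Then

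$$\Pi(\vartheta u)=(\Pi\vartheta)(\Pi u)+\Pi\big(\vartheta(u-\Pi u)\big),$$

and the last term has norm at most $\lambda\|u-\Pi u\|$. The same holds for $\vartheta'$. Since $\Pi\vartheta$ and $\Pi\vartheta'$ take values in $[\lambda^{-1},\lambda]$,

$$\langle\Pi\varphi(u),\Pi g\rangle\ge\lambda^{-2}\|\Pi u\|^2-3\lambda^2\|u\|\,\|u-\Pi u\| .$$

By (10), we have $\|\Pi u\|^2\ge c_0\|h\|^2-2\delta r^2$, $\|u\|\le Cr$ and $\|u-\Pi u\|\le\sqrt\delta\,r$. Combining these bounds with (12) gives

$$\langle\operatorname{res}(z),Wg\rangle\ge c_0\lambda^{-2}\|h\|^2-C\lambda^2\sqrt\delta\,r^2-C\lambda\sigma r .$$

Put $\alpha=c_0/(2\lambda^2)$. Our choice of $\delta$ and Young's inequality yield, for every $z\in\mathcal K$,

$$\min\{\nabla\mathcal L(z)^\top h,\ H(z)^\top h\}\ge\alpha\|h\|^2-C\lambda^4e^2 . \tag{15}$$

### E. Step IV: Completing the proof

Let $h$ and $h^+$ be the errors before and after one update.

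*Part (a).* For a unit vector $q$, Lemma 1 gives $\|W(f'(Az)Aq)\|\le C\lambda\sqrt{MN}$. By (14),

$$\|\nabla\mathcal L(z)\|\le C\lambda^2\sqrt{MN}\,(\|h\|+e).$$

Projection onto $\mathcal K$ is nonexpansive and fixes $z^\star$. With $\mu=c\lambda^{-6}/(MN)$, expanding the square and using (15) gives

$$\|h^+\|^2\le(1-\mu\alpha)\|h\|^2+C\mu\lambda^4e^2 . \tag{16}$$

*Part (b).* Let $q=h^+-h$. The variational inequality for the projection gives

$$\|h^+\|^2\le\|h\|^2-\|q\|^2-2\mu H(z)^\top h-2\mu H(z)^\top q .$$

Applying (13) to $h$ and $h^+$ shows that $q\in r'\mathcal S$, where $r'=2\|h\|+\|q\|+\zeta$. By (10), (12) and homogeneity,

$$\|WAq\|^2\le C_0\|q\|^2+2\delta r'^2 .$$

Thus $\|WAq\|\le C\|q\|+3\sqrt\delta(\|h\|+e)$. By (14) and Young's inequality,

$$2\mu|H(z)^\top q|\le\|q\|^2+C\big(\mu^2\lambda^2+\mu\lambda\sqrt\delta\big)(\|h\|+e)^2 .$$

For $\mu=c\lambda^{-6}$, the coefficient of $(\|h\|+e)^2$ is at most $\mu\alpha/2$. Together with (15), this gives (16) again.

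In both cases, iterating (16) yields

$$\|z_t-z^\star\|^2\le(1-\mu\alpha)^t\|z^\star\|^2+C\lambda^6e^2 .$$

All constants are polynomial in $\lambda=\kappa^2e^{\kappa(\beta+1)}$, which gives the stated dependence. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Define $\lambda$, $\varphi$ and $\chi$ as in Appendix C, with $\omega=Ax$. Let $\mathcal U$ consist of the tuples $(u,\dots,u)$ with $u\in A\mathcal C$ and $\|u\|\le1$. Then $B=D=1$, the entries are at most $\sqrt M$ in absolute value, and $\gamma_2(\mathcal U)\le C\sqrt{m_0}$. Hence Lemma 3 applies with $\delta=1/(8\lambda^2)$. Here $\Pi$ is the identity.

For $z\in\mathcal K$, put $h=z-x$ and $u=Ah$. If $u\ne0$, choose a dyadic $r$ with $\|u\|\le r<2\|u\|$. By (8) and (12),

$$\langle W\varphi(u),W\chi(u)\rangle\ge\frac{\|u\|^2}{2\lambda^2},\qquad\|W\varphi(u)\|,\ \|W\chi(u)\|\le2\lambda\|u\| .$$

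These bounds also hold when $u=0$. Consequently,

$$\nabla\mathcal L(z)^\top h\ge\frac{\|u\|^2}{4\lambda^2}-C\lambda^4\sigma^2,\qquad\|\nabla\mathcal L(z)\|\le\lambda\sqrt M\|A\|\,(2\lambda\|u\|+\sigma).$$

With $\mu=c\lambda^{-6}/(M\|A\|^2)$, one projected step gives

$$\|h^+\|^2\le\|h\|^2-\frac{\mu\|u\|^2}{4\lambda^2}+C\mu\lambda^4\sigma^2 .$$

Use $\|u\|\ge\alpha_0\|h\|$ and $\|z_0-x\|\le\|x\|$, and iterate. ∎

*Proof of Proposition 1.* Let $S$ be the $(k+1)\times M$ matrix whose rows are the mask signs and the all-ones vector. The readings depend only on $Se^{-x}$, with the exponential taken entrywise. Let $S'$ consist of columns $2,\dots,J+1$, where $J=C_1(k+1)$ and $C_1$ is a large integer.

Multiplying the columns of $S'$ by independent signs preserves its singular values and makes all its entries independent uniform signs. By [28, Theorem 4.6.1], its smallest singular value is therefore at least

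$$\sqrt J-C\sqrt{k+1}\ge\sqrt{k+1},$$

with probability at least $1-2e^{-k}$. On this event there is a vector $q$, supported on those columns, with $Sq=Se_1$ and $\sum_jq_j^2\le1$. If $c$ is small, then $\|q\|_1\le\sqrt J<e^\beta$.

For small $\epsilon>0$, define $z$ by $e^{-z}=e^{-x}+\epsilon(e_1-q)$. Then $z$ has the same readings as $x$, and

$$\|z\|_1=\beta-\epsilon\,(e^\beta-\|q\|_1)+O(\epsilon^2)<\|x\|_1 .\qquad∎$$

## Appendix E. Proof of Corollary 1

Constants may now depend on the sets $E_j$ and on $\kappa$.

The projection of an ellipsoid is the square root of the positive part of a quadratic polynomial in $p$, with coefficients bounded uniformly in $\theta$. Hence

$$|R_\theta x(p)-R_\theta x(p')|\le C\rho\,|p-p'|^{1/2}.$$

Dyadic pixels of side comparable to $c\rho^{-2}$ therefore give local contrast at most $1$, with $L\le C\rho^{2(d-1)}$. Since $N\ge C\rho^2$, we can choose dyadic cells as required in Theorem 2, with $M\asymp N^{d-1}$.

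A wavelet coefficient of $x$ vanishes unless the wavelet's support cube meets some $\partial E_j$. At level $j$ there are $O(2^{j(d-1)})$ such wavelets, and their orthonormal coefficients are $O(\rho2^{-jd/2})$. Summing over levels shows that $z^\star$ is $s$-sparse with $s\le CN^{d-1}$, and that

$$\|z^\star\|\le C\rho,\qquad\|x-\Psi z^\star\|_{L^2}\le C\rho N^{-1/2},\qquad\|x-\Psi z^\star\|_{H^{-1/2}}\le C\rho/N .$$

The function $\Psi z^\star$ is the multiresolution projection of $x$ at resolution $N$. Its kernel is bounded by $CN^d$, vanishes beyond distance $C/N$, and reproduces constants. Thus $x-\Psi z^\star$ is bounded by $C\rho$ and is supported within distance $C/N$ of the boundaries. A line meets this neighborhood in a set of length $O(N^{-1/2})$. Hence

$$\sup_{\theta,p}|R_\theta(x-\Psi z^\star)(p)|\le C\rho N^{-1/2}\le1 .$$

Theorem 2 now applies with $\zeta=0$ and $k\asymp N^{d-1}\log^4N$. By (5) and Markov's inequality, $\sigma\le C\rho/N$ with probability at least $0.995$. We may assume that $1/M\le0.005$.

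Since $MN\asymp n$, the stated numbers of iterations give $\|z_t-z^\star\|\le C\rho/N$. Finally,

$$\|\Psi z_t-x\|_{L^2}\le\sqrt N\,\|z_t-z^\star\|+\|\Psi z^\star-x\|_{L^2}\le C\rho N^{-1/2}.\qquad∎$$

## References

[1] S. Fridovich-Keil, F. Valdivia, G. Wetzstein, B. Recht, and M. Soltanolkotabi, "Gradient descent provably solves nonlinear tomographic reconstruction," arXiv:2310.03956.

[2] V. Charisopoulos and R. Willett, "Nonlinear tomographic reconstruction via nonsmooth optimization," arXiv:2407.12984.

[3] M. Lou, K. A. Verchand, S. Fridovich-Keil, and A. Pananjady, "Accurate, provable and fast polychromatic tomographic reconstruction: A variational inequality approach," arXiv:2503.19925.

[4] G. H. Glover and N. J. Pelc, "Nonlinear partial volume artifacts in x-ray computed tomography," *Med. Phys.*, vol. 7, 1980.

[5] P. M. Joseph and R. D. Spital, "The exponential edge-gradient effect in x-ray computed tomography," *Phys. Med. Biol.*, vol. 26, 1981.

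[6] M. Klodt and R. Hauser, "3D image reconstruction from X-ray measurements with overlap," *ECCV*, 2016.

[7] A. M. Kingston et al., "Ghost tomography," *Optica*, vol. 5, 2018.

[8] G. M. Besson, "Per-bundle statistical limits and learned-prior inversion in multiplexed X-ray imaging, with application to temporal CT," arXiv:2604.10934.

[9] D. L. Donoho, "Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition," *Appl. Comput. Harmon. Anal.*, vol. 2, 1995.

[10] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," *NIPS*, 2011.

[11] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[12] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

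[13] X. Chen and A. Pananjady, "Signal recovery in the polychromatic computed tomography model: Injectivity and complexity," arXiv:2609.23040.

[14] R.-Y. Lai, G. Uhlmann, J. Zhai, and H. Zhou, "Single pixel X-ray transform and related inverse problems," *SIAM J. Imaging Sci.*, vol. 15, 2022.

[15] C. Fichtlscherer, R. S. Kemp, and C. Brandt, "Reconstructions of single pixel X-ray transforms with applications in nuclear-disarmament verification," arXiv:2603.18728.

[16] G. S. Alberti, A. Felisi, M. Santacesaria, and S. I. Trapasso, "Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform," arXiv:2302.03577.

[17] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comp.*, vol. 59, 1992.

[18] T. G. Dvorkind, Y. C. Eldar, and E. Matusiak, "Nonlinear and nonideal sampling: Theory and methods," *IEEE Trans. Signal Process.*, vol. 56, 2008.

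[19] Q. Sun, "Localized nonlinear functional equations and two sampling problems in signal processing," *Adv. Comput. Math.*, vol. 40, 2014.

[20] T. Blumensath, "Compressed sensing with nonlinear observations and related nonlinear optimization problems," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[21] A. Bora, A. Jalal, E. Price, and A. G. Dimakis, "Compressed sensing using generative models," *ICML*, 2017.

[22] P. Hand and V. Voroninski, "Global guarantees for enforcing deep generative priors by empirical risk," *COLT*, 2018.

[23] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[24] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[25] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

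[26] F. Natterer, *The Mathematics of Computerized Tomography*. SIAM, 2001.

[27] Y. Meyer, *Wavelets and Operators*. Cambridge University Press, 1992.

[28] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[29] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, vol. 334, 2002.
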